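# Exact Unblocking of Interior Point Warmstarts by Changing Few Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warmstarted interior point method for convex quadratic programming is blocked when its Newton step leaves the nonnegative orthant. Gondzio and Grothey proved that a violation of size $l$ can be removed by an $O(l)$ perturbation of the starting point, provided that $l$ is small and a strictly feasible point exists. Their perturbation is built from that point and may alter every component. We strengthen this theorem in three ways, assuming as they do that the Newton target is at most half of every complementarity product. First, the $O(l)$ bound holds for every $l$ and every problem that has an optimal solution. Second, few components need to change. Given a strictly feasible point, divide its scaled distance from the end of the Newton step by its scaled distance from the boundary, and let $\kappa$ be the square of this ratio. Then rescaling at most $2\sqrt2\,\kappa$ primal-dual pairs unblocks the step. The dimension enters this bound only through $\kappa$. Third, if a strictly feasible point exists, an algorithm that is given neither the point nor $\kappa$ finds an unblocking step with $O(\kappa)$ changed pairs, using $O(\kappa)$ backsolves and no new factorization. Examples show that order $\kappa$ changes can be necessary even when only one component blocks.

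**Key words.** interior point methods, warmstart, quadratic programming, sparse perturbation

**AMS subject classifications.** 90C51, 90C20, 65K05

## 1. Introduction

Interior point methods (IPMs) are often applied to a sequence of similar problems, and it is natural to start each solve from an iterate of the previous one. Such an iterate usually lies near the boundary. The Newton step for the new problem may then cross the boundary, so that only a fraction of it can be taken. This effect is known as *blocking*.

Gondzio and Grothey [11] proposed to treat the starting point as a parameter and to perturb it until the step is no longer blocked. Their main theorem shows that this is possible when the violation is small. They point out that its construction cannot be implemented, because it requires a strictly feasible point. Their code uses a heuristic instead, which spends one backsolve on each of the worst components and changes only those. This leaves open how many components have to change, and whether an unblocking step can provably be found from a few backsolves.

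We answer both questions and also remove two hypotheses from the theorem. All our results concern convex quadratic programs and a target $\mu^0$ with $0\le\mu^0\le\frac12x_iz_i$ for all $i$.

(i) If the problem has an optimal solution, then any violation $l$ can be removed by changing each pair $(x_i,z_i)$ by at most $C\,l\max\{x_i/z_i,z_i/x_i\}$. Here $C$ depends only on the constraint matrix and the Hessian (Theorem 1).

(ii) If the problem has a strictly feasible point, it suffices to multiply at most $2\sqrt2\,\kappa$ pairs by factors larger than one. The parameter $\kappa$, defined in (7), measures how far the Newton step ends from that point. A more general bound allows a set of exceptional components and needs no strict feasibility (Theorem 2, our main result).

(iii) If the problem has a strictly feasible point, a deterministic algorithm finds an unblocking step with fewer than $23\kappa$ changed pairs, using fewer than $164\kappa$ backsolves. It needs no knowledge of that point (Theorem 3).

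Section 2 fixes the notation and section 3 discusses earlier work. The three theorems are proved in section 4. Section 5 gives worst-case examples, and section 6 concludes.

## 2. Notation and background

We consider the problem

$$
\min\; c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\quad x\ge0, \tag{1}
$$

where $x\in\mathbb R^n$, $Q$ is symmetric positive semidefinite, and $A$ has full row rank. We allow $A$ to have no rows. As usual, $e$ is a vector of ones, $X=\operatorname{diag}(x)$, and $\|\cdot\|$ is the Euclidean norm. Define

$$
\begin{aligned}
\mathcal F&=\{(u,v):Au=b,\ v=c+Qu-A^Ty\text{ for some }y\},\\
\Lambda&=\{(p,q):Ap=0,\ q=Qp-A^Ty\text{ for some }y\}.
\end{aligned}
$$

Thus $\mathcal F$ is an affine space parallel to $\Lambda$. Its nonnegative points are called *feasible* and form the set $\mathcal F_+$. Its positive points are called *strictly feasible*. By convex quadratic programming duality, $\mathcal F_+\neq\emptyset$ exactly when (1) has an optimal solution.

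Let $(x,y,z)$ be a starting point with $x,z>0$. It need not satisfy any of the equations. The Newton step for the target $\mu^0$ solves

$$
\begin{aligned}
-Q\Delta x+A^T\Delta y+\Delta z&=c+Qx-A^Ty-z,\\
A\Delta x&=b-Ax,\\
Z\Delta x+X\Delta z&=\mu^0e-XZe.
\end{aligned}
$$

It is computed by factorizing the nonsingular matrix

$$
K=\begin{bmatrix}-Q-X^{-1}Z&A^T\\A&0\end{bmatrix}.
$$

A *backsolve* is one further solution of a system with $K$.

We call $(u,v)=(x+\Delta x,z+\Delta z)$ the *Newton point* of $(x,z)$. It does not depend on $y$, since it is the unique point of $\mathcal F$ with

$$
z_iu_i+x_iv_i=x_iz_i+\mu^0,\qquad i=1,\dots,n. \tag{2}
$$

The Newton step is *blocked* if $(u,v)$ has a negative entry. A step $(d_x,d_z)$ *unblocks* if $(x+d_x,z+d_z)$ is positive and its Newton point, for the same target, is nonnegative. It *changes* component $i$ if $(d_{x,i},d_{z,i})\ne(0,0)$.

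Throughout the paper we assume that the starting point satisfies

$$
0\le\mu^0\le\tfrac12x_iz_i,\qquad i=1,\dots,n. \tag{3}
$$

## 3. Earlier approaches to blocking

Most warmstart techniques act before the Newton step is seen. Yildirim and Wright [19] and Gondzio and Grothey [10] give conditions under which a change of the data can be absorbed by a saved iterate. Benson and Shanno [4] reformulate the problem with penalties. Skajaa, Andersen, and Ye [17] combine the old solution with a cold start, while Chen, Goulart, and Jones [6] smooth it. None of these bounds the number of components needed to repair a blocked step.

The result closest to ours is the following. We know of no later strengthening of it.

**Unblocking theorem** [11, Lemma 2 and Theorem 1]. *Suppose that (1) has a strictly feasible point, and fix $\mu,\gamma,b_u>0$. There is an $L>0$ such that, for $0<l<L$, every starting point with*

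$$
x^Tz/n=\mu,\quad x_iz_i\ge\gamma\mu,\quad x_i,z_i\le b_u,\quad \mu^0<\tfrac12\gamma\mu,\quad u,v\ge-le \tag{4}
$$

*has an unblocking step of size $O(l)$.*

The threshold $L$ comes from a linearization and is not explicit. Conditions (4) imply the upper bound in (3).

Several ideas used below are known in other settings.

(i) *Componentwise targets.* Changing the target in selected components underlies target following [13] and multiple centrality correctors [9, 7]. Our perturbations have the same effect on the Newton point as such a change. Ek and Forsgren [8] use blocking components in heuristics for low-rank updates. Mądry [15] modifies a few congested arcs to lengthen steps in flow problems.

(ii) *Nonnegative directions.* Lemma 2 is a quantitative version of a theorem of Tucker [18] on dual systems.

(iii) *Rounding.* Lemma 3 moves to a vertex, as in Beck and Fiala [3]. It bounds the number of tight constraints by a squared Euclidean distance, a device that appears in discrepancy theory [14] and in the analysis of the Lasso [5]. Maurey's approximate Carathéodory theorem (see [16]) could replace Lemma 3, but it would give order $\kappa^2$ components instead of $\kappa$.

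## 4. Exact unblocking

### 4.1. Sensitivity along rays

Put $w_i=\sqrt{x_iz_i}$ and $D=(X^{-1}Z)^{1/2}$, with diagonal entries $D_i$. The *scaled vector* of a point $(u',v')$ is $(Du',D^{-1}v')\in\mathbb R^{2n}$. Its smallest entry is the *level* of the point. We write $s$ for the scaled vector of the Newton point.

For $(u',v')\in\mathcal F$ define $g(u',v')=D(u'-u)+D^{-1}(v'-v)$. By (2),

$$
g_i(u',v')=\frac{z_iu_i'+x_iv_i'-x_iz_i-\mu^0}{w_i}. \tag{5}
$$

For $h\in\mathbb R^n$, solve

$$
K\begin{bmatrix}p\\y\end{bmatrix}=\begin{bmatrix}-Dh\\0\end{bmatrix},
\qquad\text{and set}\qquad Ph=Dp,\qquad M=\begin{bmatrix}P\\I-P\end{bmatrix}. \tag{6}
$$

A product with $P$ or $M$ costs one backsolve. Up to scaling, the columns of $P$ are the sensitivity vectors computed in [11].

An *outward radial step* replaces each pair $(x_i,z_i)$ by $(t_ix_i,t_iz_i)$ with $t_i\ge1$. It leaves $D$ and $K$ unchanged and decreases no complementarity product. Its effect on the Newton point can be described without linearization.

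**LEMMA 1.**

(a) *The matrix $P$ is symmetric. For all $h$ we have $(Ph)^T(I-P)h\ge0$ and $\|Mh\|\le\|h\|$.*

(b) *The scaled vectors of the points of $\mathcal F$ are exactly the vectors $s+Mh$ with $h\in\mathbb R^n$. The point $(u',v')$ corresponds to $h=g(u',v')$.*

(c) *For every $h\ge0$ there is an outward radial step after which the Newton point has scaled vector $s+Mh$. It satisfies $w_i(t_i-1)\le2h_i$, so it changes only components with $h_i>0$.*

*Proof.* With $q=Qp-A^Ty$, system (6) says that $(p,q)\in\Lambda$ and $Dp+D^{-1}q=h$. Hence each $h$ arises from exactly one $(p,q)\in\Lambda$, and $Mh=(Dp,D^{-1}q)$. This proves (b).

The matrix $P$ is symmetric because $K^{-1}$ is. Moreover,

$$
(Ph)^T(I-P)h=p^Tq=p^TQp\ge0.
$$

Expanding $\|h\|^2=\|Ph+(I-P)h\|^2$ now gives $\|Mh\|\le\|h\|$. This proves (a).

For (c), write (2) at the rescaled point and divide by $t_iw_i$. The new Newton point $(u',v')$ is characterized by

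$$
D_iu_i'+D_i^{-1}v_i'=t_iw_i+\frac{\mu^0}{t_iw_i}.
$$

Subtracting the same equation for $t_i=1$ gives

$$
g_i(u',v')=(t_i-1)\Big(w_i-\frac{\mu^0}{t_iw_i}\Big).
$$

The right-hand side is continuous in $t_i$ and vanishes at $t_i=1$. By (3), it is at least $(t_i-1)w_i/2$ for $t_i\ge1$. It therefore equals $h_i$ at some $t_i\in[1,1+2h_i/w_i]$, which is found by solving a quadratic equation. ∎

### 4.2. Unblocking an arbitrary violation

By Lemma 1, we can unblock by finding $h\ge0$ with $s+Mh\ge0$. A feasible point gives a vector $g$ with $s+Mg\ge0$, but $g$ may have both signs and be spread over all components. The next lemma replaces $g$ by a nonnegative vector. It bounds a weighted $1$-norm by a squared $2$-norm, with no factor depending on $n$.

**LEMMA 2.** *Let $a\in\mathbb R^{2n}$ and $g,r\in\mathbb R^n$ satisfy $r\ge0$ and $a+Mg\ge(r,r)$. Then there is an $h\ge0$ with*

$$
a+Mh\ge0,\qquad r^Th\le\tfrac14\|g\|^2.
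$$

*Proof.* The dual of the linear program $\min\{r^Th:Mh\ge-a,\ h\ge0\}$ is

$$
\max\{-a^T\pi:M^T\pi\le r,\ \pi=(\lambda,\nu)\ge0\}.
$$

The point $\pi=0$ is dual feasible. Take any dual feasible $\pi$ and put $\psi=M^T\pi=P\lambda+(I-P)\nu$. Then

$$
\psi-\nu=P(\lambda-\nu),\qquad\lambda-\psi=(I-P)(\lambda-\nu).
$$

Lemma 1(a) gives $(\psi-\nu)^T(\lambda-\psi)\ge0$. Expanding this and using $\lambda,\nu\ge0$ and $\psi\le r$, we obtain

$$
\|\psi\|^2\le(\lambda+\nu)^T\psi-\lambda^T\nu\le(\lambda+\nu)^Tr.
$$

Since $-a\le Mg-(r,r)$, it follows that

$$
-a^T\pi\le g^T\psi-(\lambda+\nu)^Tr\le\|g\|\|\psi\|-\|\psi\|^2\le\tfrac14\|g\|^2.
$$

So the dual is feasible and bounded by $\frac14\|g\|^2$. By strong duality, the primal has a solution of at most this value. ∎

Our first theorem removes both the threshold $L$ and strict feasibility from the unblocking theorem. Write $\omega_i=\max\{x_i/z_i,z_i/x_i\}$.

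**THEOREM 1.** *There is a constant $H\ge1$, depending only on $A$ and $Q$, with the following property. Suppose that $\mathcal F_+\ne\emptyset$, that (3) holds, and that $u,v\ge-le$ for some $l>0$. Then there is an unblocking step with*

$$
|d_{x,i}|,\ |d_{z,i}|\le1152H^2\omega_i\,l,\qquad i=1,\dots,n.
$$

*For each $i$ with $24Hl\le\min\{x_i,z_i\}$, the bound improves to $7H\omega_il$. If $\mathcal F_+=\emptyset$, no unblocking step exists.*

*Proof.* The last statement holds because a nonnegative Newton point belongs to $\mathcal F_+$.

We first choose the new Newton point. Apply Lemma 2 to the matrix $M$ that belongs to $x=z=e$, with $a=Me$, $g=-e$, and $r=0$. It gives $h\ge0$ with $M(e+h)\ge0$. Hence $(p^0,q^0)=M(e+h)$ satisfies

$$
(p^0,q^0)\in\Lambda,\qquad p^0,q^0\ge0,\qquad p^0+q^0\ge e.
$$

This direction depends only on $A$ and $Q$.

Hoffman's theorem [12] provides a constant $H_1$, depending only on $\Lambda$, such that every nonempty set $\{\xi\in\Lambda:\xi\ge a\}$ contains a point with $\|\xi\|_\infty\le H_1\|a_+\|_\infty$. Here $a_+$ is the positive part of $a$. Take such a point $\xi$ for $a=-(u,v)$, and set

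$$
(u',v')=(u,v)+\xi+l(p^0,q^0),\qquad H=\max\{1,H_1+\|(p^0,q^0)\|_\infty\},\qquad\delta=Hl.
$$

Then

$$
(u',v')\in\mathcal F_+,\qquad u'+v'\ge le,\qquad\|(u'-u,v'-v)\|_\infty\le\delta.
$$

It remains to make $(u',v')$ the Newton point. By (2), this can be done one component at a time, so we drop the index $i$. We need $x',z'>0$ close to $x,z$ with

$$
z'u'+x'v'=x'z'+\mu^0. \tag{$*$}
$$

Put $m=\min\{x,z\}$, so that $\max\{x,z\}=\omega m$.

*Case 1: $24\delta\le m$.* Let

$$
\sigma=\frac{\mu^0}{xz}\le\frac12,\qquad\eta=\frac{u'-u}{x}+\frac{v'-v}{z}.
$$

For $(x',z')=(tx,tz)$, equation $(*)$ becomes $t+\sigma/t=1+\sigma+\eta$. We have

$$
|\eta|\le2\delta/m\le\tfrac1{12}<(1-\sqrt\sigma)^2,
$$

so $1+\sigma+\eta>2\sqrt\sigma$ and there is a solution $t>\sqrt\sigma$. It satisfies $\eta=(t-1)(1-\sigma/t)$, where $1-\sigma/t\ge1-1/\sqrt2$. Therefore $|t-1|\le7\delta/m$, and both variables change by at most $7\omega\delta$.

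*Case 2: $m<24\delta$.* Now $x,z<24\omega\delta$. From (2), (3), and $v\ge-l$ we get $u\le\frac32x+\omega l\le37\omega\delta$. Thus $u'\le38\omega\delta$, and in the same way $v'\le38\omega\delta$. By symmetry we may assume $u'\ge v'$, so that $u'\ge l/2$. Choose

$$
(x',z')=
\begin{cases}
(2u',\ 2v'-\mu^0/u')&\text{if }2u'v'>\mu^0,\\
(u'/2,\ 2\mu^0/u'-v')&\text{if }2u'v'\le\mu^0\text{ and }\mu^0>0,\\
(u',\ z)&\text{if }v'=\mu^0=0.
\end{cases}
$$

In each case $x',z'>0$, and substitution verifies $(*)$. Furthermore,

$$
\frac{2\mu^0}{u'}\le\frac{2xz}{l}=\frac{2\omega m^2}{l}<1152H^2\omega l.
$$

All of $x,z,x',z'$ therefore lie in $(0,1152H^2\omega l]$, which proves the bound. ∎

Under (4) we have $\omega_i\le b_u^2/(\gamma\mu)$. Theorem 1 thus gives the unblocking theorem with $L=\infty$, under a feasibility assumption that is necessary. Its constant is independent of $b$ and $c$.

### 4.3. Unblocking by few components

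The step of Theorem 1 may change every component. To obtain a sparse step, we round the vector from Lemma 2. Two effects have to be balanced. A bound on the $1$-norm limits the number of large entries, while moving only the small entries cannot make many constraints tight.

**LEMMA 3.** *Let $a\in\mathbb R^{2n}$, $\varepsilon>0$, $E\subseteq\{1,\dots,n\}$, and $h^0\ge0$. Put $R=\sum_{i\notin E}h_i^0$. Suppose that $a+Mh^0\ge0$, and that its rows $i$ and $n+i$ are at least $\varepsilon$ for all $i\notin E$. Then there is an $h\ge0$ with*

$$
a+Mh\ge0,\qquad\sum_{i\notin E}h_i\le R,\qquad|\{i:h_i\ne0\}|\le2|E|+\frac{2\sqrt2\,R}{\varepsilon}.
$$

*If $E=\emptyset$ and $a+Mh^0$ is known, then $h$ can be computed with at most $2\sqrt2R/\varepsilon+1$ backsolves.*

*Proof.* Let $\eta=\varepsilon/\sqrt2$ and $J=\{i\notin E:h_i^0<\eta\}$. Define the box

$$
B=\{h:0\le h_i\le\eta\ \text{ for }i\in J,\quad h_i=h_i^0\ \text{ for }i\notin J\}.
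$$

We maintain a vector $h$ and a set $\mathcal T$ of rows such that

$$
h\in B,\qquad e^Th\le e^Th^0,\qquad a+Mh\ge0,\qquad(a+Mh)_j=0\ \text{ for }j\in\mathcal T.
$$

Initially $h=h^0$ and $\mathcal T=\emptyset$. In each round, consider the polytope

$$
\Pi=\{h'\in B:(a+Mh')_j=0\text{ for }j\in\mathcal T\}.
$$

It contains $h$, so it has a vertex $\bar h$ with $e^T\bar h\le e^Th$. If $a+M\bar h\ge0$, replace $h$ by $\bar h$ and stop. Otherwise, move $h$ towards $\bar h$ as far as $a+Mh\ge0$ permits. Some row that is negative at $\bar h$ vanishes at the new point. This row is not in $\mathcal T$, and we add it. The four conditions are preserved, and the procedure terminates because $\mathcal T$ grows.

Consider the final $h$ and $\mathcal T$. Since the coordinates outside $J$ are fixed, we have $\sum_{i\notin E}h_i\le R$. Also,

$$
\|h-h^0\|^2\le\sum_{i\in J}\big(h_i^2+(h_i^0)^2\big)\le\eta\sum_{i\in J}(h_i+h_i^0)\le2\eta R.
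$$

Each row of $\mathcal T$ that belongs to an index outside $E$ has decreased by at least $\varepsilon$. Since $\|M(h-h^0)\|\le\|h-h^0\|$, there are at most $2\eta R/\varepsilon^2=\sqrt2R/\varepsilon$ such rows.

For $i\in E$, rows $i$ and $n+i$ add up to the constant $a_i+a_{n+i}+h_i^0\ge0$ on $B$. Once one of them is in $\mathcal T$, the other is nonnegative on $\Pi$ and is never added. Hence

$$
|\mathcal T|\le|E|+\sqrt2R/\varepsilon.
$$

As $h$ is a vertex of $\Pi$, at most $|\mathcal T|$ of its coordinates in $J$ lie strictly between $0$ and $\eta$. Every other nonzero coordinate outside $E$ is at least $\eta$, so there are at most $R/\eta=\sqrt2R/\varepsilon$ of those. Adding the $|E|$ remaining coordinates gives the stated count.

Each of the $|\mathcal T|+1$ rounds needs one backsolve for $M\bar h$, after which $a+Mh$ is updated by interpolation. Each row added to $\mathcal T$ needs one more, because the rows of $P$ are also its columns. The total is $2|\mathcal T|+1$. ∎

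For a strictly feasible point $(\hat u,\hat v)$ of level $\rho$, define

$$
\kappa=\frac{\|g(\hat u,\hat v)\|^2}{\rho^2}. \tag{7}
$$

We have $\|Mg\|\le\|g\|\le\sqrt2\|Mg\|$. So $\|g\|$ is, within a factor $\sqrt2$, the Euclidean distance between the scaled vectors of $(\hat u,\hat v)$ and the Newton point. The main result can now be stated.

**THEOREM 2.** *Assume (3). Let $(\hat u,\hat v)\in\mathcal F_+$ and $\rho>0$. Let $E$ be any set containing all indices $i$ with $\min\{D_i\hat u_i,D_i^{-1}\hat v_i\}<\rho$. Obtain $\bar g$ from $g(\hat u,\hat v)$ by setting its positive entries in $E$ to zero. Then there is an outward radial step that unblocks, changes at most*

$$
2|E|+2\sqrt2\,\frac{\|\bar g\|^2}{\rho^2}
$$

*components, and satisfies $\sum_{i\notin E}w_i(t_i-1)\le\|\bar g\|^2/\rho$.*

*In particular, if $(\hat u,\hat v)$ is strictly feasible with level $\rho$, then at most $2\sqrt2\,\kappa$ components are changed and $\sum_iw_i(t_i-1)\le\rho\kappa$.*

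*Proof.* Write $g(\hat u,\hat v)=\bar g+g^E$, where $g^E\ge0$ is supported on $E$. Put $r_i=0$ for $i\in E$ and $r_i=\rho/2$ otherwise, and let $a=s+Mg^E-(r,r)$. By Lemma 1(b),

$$
a+M\bar g=(D\hat u,D^{-1}\hat v)-(r,r)\ge(r,r).
$$

Lemma 2 gives $h'\ge0$ with $a+Mh'\ge0$ and $r^Th'\le\|\bar g\|^2/4$. The vector $h^0=g^E+h'$ therefore satisfies

$$
h^0\ge0,\qquad s+Mh^0\ge(r,r),\qquad R=\sum_{i\notin E}h_i^0\le\frac{\|\bar g\|^2}{2\rho}.
$$

Apply Lemma 3 to $s$ and $h^0$ with $\varepsilon=\rho/2$. We obtain $h\ge0$ with $s+Mh\ge0$ and $\sum_{i\notin E}h_i\le R$. It has at most $2|E|+2\sqrt2\|\bar g\|^2/\rho^2$ nonzero entries. Lemma 1(c) turns $h$ into the required step. The last statement is the case $E=\emptyset$. ∎

The theorem can also be read as a result on centrality correctors. By (5), the same Newton point is reached from the unperturbed $(x,z)$ if the target of component $i$ is raised to $\mu^0+w_ih_i$. Raising the stated number of targets is thus enough to permit a full step.

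The set $E$ is useful in warmstarting, where a few variables may change by many orders of magnitude. In the next statement, $(x,z)$ may be taken to be a central point of the previously solved problem.

**COROLLARY 1.** *Let $x_iz_i=\mu$ for all $i$, and let $\mu^0=\sigma\mu$ with $0<\sigma\le\frac12$. Suppose that (1) has a feasible point with $\hat u_i\hat v_i=\mu^0$ for all $i$. Put*

$$
\xi_i=\hat u_i/x_i,\qquad\zeta_i=\hat v_i/z_i,\qquad E=\{i:\max\{\xi_i,\zeta_i\}>2\}.
$$

*Then an outward radial step unblocks and changes at most*

$$
2|E|+\frac{12}{\sigma^2}\sum_{i\notin E}\min\{|\xi_i-1|,|\zeta_i-1|\}^2
$$

*components.*

*Proof.* The scaled vector of $(\hat u,\hat v)$ is $\sqrt\mu\,(\xi,\zeta)$. Since $\xi_i\zeta_i=\sigma$, equation (5) gives

$$
g_i=-\sqrt\mu\,(\xi_i-1)(\zeta_i-1).
$$

For $i\in E$, one of $\xi_i,\zeta_i$ exceeds $2$ and the other is below $1$, so $g_i>0$ and $\bar g_i=0$. For $i\notin E$, both lie in $[\sigma/2,2]$, so $|g_i|\le\sqrt\mu\min\{|\xi_i-1|,|\zeta_i-1|\}$. Apply Theorem 2 with $\rho=\sigma\sqrt\mu/2$ and use $8\sqrt2<12$. ∎

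A pair in which one variable more than doubles contributes $2$ to this bound, however large the change is. A pair in which one variable keeps its value contributes nothing.

### 4.4. Implementation

The proof of Theorem 2 still refers to a feasible point. We now show that, when a strictly feasible point exists, backsolves can take its place.

Suppose that the step is blocked, and let $\beta=-\min_js_j>0$. As the attainable level is unknown, we let a scalar $\tau$ normalize it and look for $\tilde h\ge0$ with $\tau s+M\tilde h\ge e$. Define

$$
f(\tilde h)=\tfrac12\min_{\tau\ge1/\beta}\big\|(e-\tau s-M\tilde h)_+\big\|^2,\qquad S_N=\{\tilde h\ge0:e^T\tilde h\le N\}.
$$

The value $f(\tilde h)$ is half the squared distance from $M\tilde h$ to the polyhedron

$$
\{\xi:\xi\ge e-\tau s\text{ for some }\tau\ge1/\beta\}.
$$

Since $\|M\|\le1$, the function $f$ is convex and has a $1$-Lipschitz gradient. This gradient is $-M^T(e-\tau s-M\tilde h)_+$, evaluated at a minimizing $\tau$. It costs two backsolves, because $M^T(\lambda,\nu)=\nu+P(\lambda-\nu)$.

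We use the accelerated projected gradient method FISTA [2] with unit stepsize, started at $0$. If $\tilde h^*$ minimizes $f$ over $S_N$, then after $j$ gradient evaluations FISTA returns $\tilde h\in S_N$ with

$$
f(\tilde h)\le f(\tilde h^*)+\frac{2\|\tilde h^*\|^2}{(j+1)^2}; \tag{8}
$$

see [1, Theorem 10.34].

**Algorithm: Sparse Unblocking**

---

1. Set $N=1$.
2. Perform $8N$ iterations of FISTA for $f$ over $S_N$. Let $\tilde h$ be the result, and let $\tau$ attain the minimum in $f(\tilde h)$.
3. If $\tau s+M\tilde h\ge\frac34e$ fails, double $N$ and return to step 2.
4. Run the procedure of Lemma 3 with $a=\tau s-\frac14e$, $h^0=\tilde h$, $\varepsilon=\frac12$, and $E=\emptyset$. Call its output $\tilde h'$.
5. Return the outward radial step that Lemma 1(c) assigns to $h=\tilde h'/\tau$.

---

**THEOREM 3.** *Assume (3), and suppose that the Newton step is blocked. Let $\kappa$ be the value (7) of any strictly feasible point. Then the algorithm terminates after fewer than $164\kappa$ backsolves. Its step changes fewer than $23\kappa$ components and satisfies*

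$$
\sum_iw_i(t_i-1)<8\kappa\beta.
$$

*The new Newton point is strictly feasible, with level greater than $\beta/(16\kappa)$.*

*Proof.* Let the strictly feasible point have level $\rho$, and let $g$ be its vector (5). A row of $s$ equal to $-\beta$ shows that $\|g\|\ge\|Mg\|\ge\rho+\beta$. Hence $\kappa>1$.

We first show that $f$ has a zero in $S_{2\kappa}$. Put $\theta=\rho/2$. Lemma 2 with $a=s-\theta e$ and $r=\theta e$ gives $h^*\ge0$ such that

$$
s+Mh^*\ge\theta e,\qquad e^Th^*\le\theta\kappa.
$$

If $\theta\le\beta$, then $\tilde h^*=h^*/\theta$ is such a zero, with $\tau=1/\theta$. If $\theta>\beta$, let $\alpha=2\beta/(\theta+\beta)<1$. Then

$$
s+\alpha Mh^*=(1-\alpha)s+\alpha(s+Mh^*)\ge\big(\alpha\theta-(1-\alpha)\beta\big)e=\beta e.
$$

So $\tilde h^*=\alpha h^*/\beta$ is a zero of $f$, with $\tau=1/\beta$. It satisfies $e^T\tilde h^*\le2\theta\kappa/(\theta+\beta)\le2\kappa$.

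If $N\ge2\kappa$, then $\tilde h^*\in S_N$ and $\|\tilde h^*\|\le N$. By (8), the output of step 2 satisfies

$$
\big\|(e-\tau s-M\tilde h)_+\big\|\le\frac{2N}{8N+1}<\frac14,
$$

and the test in step 3 succeeds. The final value of $N$ is therefore less than $4\kappa$. From now on, $N$ denotes this value.

A pass through steps 2 and 3 with parameter $N'$ takes $16N'+1\le17N'$ backsolves. All passes together take fewer than $34N$. In step 4 we have $R\le N$, so it takes at most $4\sqrt2N+1\le7N$ more. The total is less than $41N<164\kappa$.

By Lemma 3, the vector $\tilde h'$ has at most $4\sqrt2N<23\kappa$ nonzero entries, and

$$
\tau s+M\tilde h'\ge\tfrac14e,\qquad e^T\tilde h'\le N.
$$

Since $\tau\ge1/\beta$, we get $e^Th\le N\beta<4\kappa\beta$. Lemma 1(c) then gives the bound on the size of the step.

Finally, a row with $s_j=-\beta$ gives $\tau\beta\le(M\tilde h')_j\le\|\tilde h'\|\le N$. The new level is therefore at least $1/(4\tau)\ge\beta/(4N)>\beta/(16\kappa)$. ∎

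The remaining work consists of sorting, one-dimensional problems, and Gaussian elimination on the rows in $\mathcal T$. It takes a number of arithmetic operations polynomial in $n$ and $\kappa$ and does not involve $A$ or $Q$. As the algorithm does not know the strictly feasible point, its bounds hold for all such points at once.

Theorem 3 also gives a constructive form of the unblocking theorem. Under (4), put $\Omega=b_u^2/(\gamma\mu)$. Then $\beta\le\sqrt\Omega\,l$ and $\max\{x_i,z_i\}\le\sqrt\Omega\,w_i$, so the computed step satisfies

$$
\|d_x\|_1,\ \|d_z\|_1\le8\kappa\,\Omega\,l\qquad\text{for every }l>0.
$$

By (5), the value $\kappa$ of a fixed strictly feasible point is bounded over all starting points satisfying (4) with $\mu^0\ge0$.

## 5. Worst-case examples

The following lower bounds apply to all unblocking steps, whether radial or not. All examples are linear programs.

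### 5.1. The factor $\omega_i$

Take $n=1$, no equations, and $\mu^0=0$. For $\omega\ge1$ and $l>0$, let $x=1/\omega$, $z=1$, and $c=1+\omega l$. The Newton point of any $(x',z')$ is

$$
u'=x'(z'-c)/z',\qquad v'=c.
$$

Thus $u=-l$, and unblocking requires $d_z\ge\omega l$. Here $A$ and $Q$ are fixed, so the dependence on $\omega_il$ in Theorem 1 cannot be improved in general.

### 5.2. The constants in Theorem 2

Take $n\ge k\ge1$, no equations, $\mu^0=0$, and $x=z=e$. Let $c_i=1+l$ for $i\le k$ and $c_i=\frac12$ otherwise. The Newton point is $(e-c,c)$.

For $0<\rho\le\frac12$, replacing its $k$ negative entries by $\rho$ gives a strictly feasible point of level $\rho$, with $\kappa=k(1+l/\rho)^2$. As in section 5.1, every unblocking step has $d_{z,i}\ge l$ for all $i\le k$.

As $l/\rho\to0$, the number $k$ of necessary changes tends to $\kappa$. For $l=\rho$, every unblocking step has $\|d_z\|_1\ge\rho\kappa/4$. In the strictly feasible case, the two bounds of Theorem 2 are therefore best possible within factors of $2\sqrt2$ and $4$.

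### 5.3. A single blocking component

One might hope that changing the blocking components is always enough to obtain a full step. This is false, and $\kappa$ cannot be replaced by their number.

**PROPOSITION 1.** *For every integer $k\ge1$ and every $\mu^0\in[0,\frac12]$, there is a linear program with one equation and the following properties. Exactly one entry of the Newton point of $x=z=e$ is negative. Some strictly feasible point has $\kappa\le32k$. Every unblocking step changes at least $k/4\ge\kappa/128$ components.*

*Proof.* Use one variable with index $0$, followed by $k$ "low" and $k$ "high" variables. Let $\rho=\frac1{10}$ and $A=(\sqrt k,1,\dots,1)$. Put

$$
u_0=-3\sqrt k\,\rho,\qquad u_{\rm low}=\rho,\qquad u_{\rm high}=5\rho,\qquad v=(1+\mu^0)e-u.
$$

Define $b=Au=3k\rho$ and $c=v$. By (2), $(u,v)$ is the Newton point. Since $v\ge\frac12e$, only $u_0$ is negative.

Now take

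$$
\hat u_0=\hat u_{\rm low}=\rho,\qquad\hat u_{\rm high}=(2-1/\sqrt k)\rho,\qquad\hat v=v.
$$

This point is strictly feasible with level $\rho$, and

$$
\kappa=(3\sqrt k+1)^2+k(3+1/\sqrt k)^2=2(3\sqrt k+1)^2\le32k.
$$

Let $(u',v')\ge0$ be the Newton point after any unblocking step. Then $v'=v-A^Ty$ for some scalar $y$. For each unchanged low or high component, (2) gives $u_i'=u_i+y$.

If all low components are changed, there is nothing to prove. Otherwise $y\ge-\rho$, so every unchanged high component has $u_i'\ge4\rho$. Since $Au'=3k\rho$ and $u'\ge0$, at most $3k/4$ high components are unchanged. ∎

## 6. Conclusions

For targets satisfying (3), we have extended the unblocking theorem of Gondzio and Grothey to violations of any size and to all solvable convex quadratic programs. When a strictly feasible point exists, $O(\kappa)$ components suffice to unblock, and this order is optimal in the worst case. Such a step can be computed with $O(\kappa)$ backsolves and the factorization already at hand.

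The results concern a single Newton step and do not bound the total number of IPM iterations. The parameter $\kappa$ may exceed $n$, in which case the bound on the number of components says nothing. The guarantee for the algorithm requires strict feasibility and does not cover the exceptional set of Theorem 2. We do not know whether its number of backsolves is optimal, and we have not tested it numerically.
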